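# When star lower semicontinuity implies cone lower semicontinuity for convex constraints in infinite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a proper $C$-convex star $C$-lower-semicontinuous function on a Fréchet space must be $C$-lower-semicontinuous. For the weak topology of the image space this is always so. For an infinite dimensional Fréchet space and the norm topology of a Banach image space, it is so exactly when the cone $C$ has a one-sided Schur property. If incomplete normed spaces are admitted as domain spaces, the only finite dimensional cones for which the implication survives are the polyhedral ones. As an application, the Lagrange dual function of a convex problem with such a constraint, a normed image space and a weakly compact ground set is norm continuous on the whole dual cone.

**Keywords.** Cone-convex functions, star lower semicontinuity, Schur property, Lagrange dual, epigraphs

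## 1 Introduction

Duality theorems of closedness type for a constraint $g(x)\in -C$ need some lower semicontinuity of $g$. Boţ, Grad and Wanka [3] assume $C$-lower-semicontinuity in the sense of Penot and Théra [10]. Jeyakumar, Song, Dinh and Lee [9] assume star $C$-lower-semicontinuity, which concerns each scalarization separately. Remark 6 of [3] describes the second hypothesis as slightly more general. Both papers, however, also take $g$ to be $C$-convex. We ask whether the star hypothesis is still more general for such functions, and for which cones.

The implications from $C$-lower-semicontinuity to its star version, and from there to closedness of the epigraph, are standard (see [2], [10], and [6] for finite dimensions). Reverse implications are classical at interior points of the domain, through the Robinson–Ursescu theorem [14] and the continuity theory of convex operators [1]. Related notions for convex set-valued maps are compared in [7]. We know of no earlier characterization that covers domains with empty relative interior, such as order intervals in $L^2$.

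On Fréchet spaces we show that any failure of $C$-lower-semicontinuity of a $C$-convex star $C$-lower-semicontinuous function is witnessed by a *bounded* sequence in the normed image space. This holds although $g$ need not be locally bounded and $C$ need not be normal. It reduces the question to a property of the cone, which every finite dimensional cone has.

Section 2 fixes the notation. Section 3 contains the characterization and shows that completeness cannot be omitted. Section 4 gives the consequences for Lagrange duality. The conclusions are followed by an appendix on functions with closed epigraph.

## 2 Preliminaries

Let $X$ and $Y$ be real Hausdorff locally convex spaces, $C\subseteq Y$ a non-empty closed convex cone and $C^*$ its dual cone. We write $y\le_C y'$ if $y'-y\in C$, and adjoin a greatest element to obtain $Y^\bullet=Y\cup\{\infty\}$.

For $g:X\to Y^\bullet$ let $\operatorname{dom}(g)=g^{-1}(Y)$. For $\lambda\in C^*$, the function $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}(g)$ and $+\infty$ elsewhere. The function $g$ is

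- *proper* if $\operatorname{dom}(g)\neq\emptyset$;
- *$C$-convex* if $\operatorname{epi}(g)=\{(x,y)\in X\times Y:g(x)\le_C y\}$ is convex;
- *$C$-epi-closed* if $\operatorname{epi}(g)$ is closed;
- *star $C$-lsc* if $(\lambda g)$ is lower-semicontinuous (lsc) for every $\lambda\in C^*$;
- *$C$-lsc* if for all $x\in X$, all $b\in Y$ with $b\le_C g(x)$ and all neighborhoods $W$ of $0$ in $Y$, some neighborhood of $x$ is mapped into $(b+W+C)\cup\{\infty\}$.

*Remark 1.* As in [3], $(0g)$ is the indicator function of $\operatorname{dom}(g)$. A star $C$-lsc function therefore has closed domain. For a function with closed domain, $C$-lower-semicontinuity has to be checked only for $x\in\operatorname{dom}(g)$ and $b=g(x)$ (cf. [4]).

When $Y$ is normed, we put $\Lambda=\{\lambda\in C^*:\|\lambda\|\le1\}$. This set is weak* compact, and
$$d(y,C)=\max_{\lambda\in\Lambda}\langle\lambda,-y\rangle .\tag{1}$$
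If moreover $X$ is metrizable and $\operatorname{dom}(g)$ is closed, then $g$ is $C$-lsc if and only if
$$d\big(g(x_n)-g(x),C\big)\to0\tag{2}$$
whenever $x_n\to x$ in $\operatorname{dom}(g)$.

**Definition 1.** A sequence $(y_n)$ in a normed space $Y$ is *scalarly positive* if $\liminf_n\langle\lambda,y_n\rangle\ge0$ for all $\lambda\in C^*$. The cone $C$ has the *one-sided Schur property* if $d(y_n,C)\to0$ for every bounded scalarly positive sequence.

For $C=\{0\}$ this is the Schur property of $Y$: weakly null sequences are norm null. Every closed convex cone in a finite dimensional space has the property, because the cluster points of a scalarly positive sequence lie in $C$.

Most of our counterexamples come from one construction. Let $\Delta=\{\mu\in[0,1]^{\mathbb N}:\sum_n\mu_n\le1\}$, which is compact in the product topology. For real numbers $\alpha_n$,
$$\liminf_n\alpha_n\ge0\ \Longrightarrow\ \mu\mapsto\sum_n\mu_n\alpha_n\in(-\infty,+\infty]\text{ is lsc on }\Delta.\tag{3}$$
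Indeed, $\sum\mu_n\alpha_n^+$ is lsc, and $\sum\mu_n\alpha_n^-$ is continuous since $\alpha_n^-\to0$.

In an infinite dimensional Fréchet space $X$, choose a biorthogonal system $(e_n,e_n^*)$, scaled so that $\sum e_n$ converges absolutely. Then $T\mu=\sum\mu_ne_n$ maps $\Delta$ homeomorphically onto a compact convex set. To a bounded sequence $(y_n)$ in a Banach space $Y$ we attach the function
$$g(T\mu)=\sum_n\mu_ny_n\quad(\mu\in\Delta),\qquad g=\infty\text{ outside }T(\Delta).\tag{4}$$
It is affine on its domain, with $g(0)=0$ and $g(e_n)=y_n$. By (3), it is star $C$-lsc whenever $(y_n)$ is scalarly positive.

## 3 Cone lower semicontinuity

We begin with the reduction to bounded sequences.

**Lemma 1.** *Let $X$ be a Fréchet space, $Y$ a normed space, and $g:X\to Y^\bullet$ proper, $C$-convex and star $C$-lsc. Suppose that $x_n\to x$ weakly in $\operatorname{dom}(g)$, and that $\lambda_n\in\Lambda$ and $\varepsilon>0$ satisfy*
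$$\langle\lambda_n,g(x_n)-g(x)\rangle\le-\varepsilon\quad\forall n.$$
*Then there is a bounded scalarly positive sequence $(y_n)$ such that $\langle\lambda_n,y_n\rangle\le-1$ for infinitely many $n$.*

**Proof.** After translations, $x=0$ and $g(0)=0$. Put $D=\operatorname{dom}(g)$.

*Step 1: an upper bound.* The function $\psi=\sup_{\lambda\in\Lambda}(\lambda g)$ is convex, lsc and non-negative. It is finite on the closed set $D$, and $\psi(0)=0$. By Baire's theorem, $\psi\le M$ on a relative neighborhood in $D$ of some $c_0\in D$. Since $(x_n)$ is bounded, there is a $t\in(0,1)$ such that all the points
$$v_n=a+tx_n,\qquad\text{where }a=(1-t)c_0,$$
lie in this neighborhood. Let $V$ be the closed convex hull of $0$ and the $v_n$. Then $V\subseteq D$ is bounded and $\psi\le M$ on $V$. Also $a\in V$, being the weak limit of $(v_n)$.

Fix a weak* cluster point $\bar\lambda\in\Lambda$ of $(\lambda_n)$. As $(\bar\lambda g)$ is lsc at $0$, we can choose $\tau\in(0,1/2]$ with $2\tau M<\varepsilon/4$ and $(\bar\lambda g)\ge-\varepsilon/8$ on $\tau V$. Convexity gives $\psi\le2\tau M$ on $2\tau V$, so
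$$\langle\bar\lambda,g(2c)-2g(c)\rangle<\varepsilon/2\quad\forall c\in\tau V.\tag{5}$$

*Step 2: a two-sided bound.* Put $E=C^*-C^*$ and consider the seminorm
$$p(y)=\sup\{\langle\nu,y\rangle:\nu\in E,\ \|\nu\|\le1\}.$$
For fixed $z\in\tau V$ and $\nu\in E$ we have
$$\sup_{v\in V}|\langle\nu,g(z+\rho v)-g(z)\rangle|\to0\quad\text{as }\rho\downarrow0.\tag{6}$$
It suffices to check this for $\nu\in\Lambda$. The lower estimate follows from lower semicontinuity at $z$ and the boundedness of $V$. For the upper one, write $z+\rho v=(1-2\rho)z+\rho(2z)+\rho v$ with $\rho\le1/2$. Since $2z\in V$, this gives $(\nu g)(z+\rho v)\le(1-2\rho)(\nu g)(z)+2\rho M$.

Call a pair $(z,\theta)$ admissible if $0<\theta\le\tau$ and $z\in(\tau-\theta)V$. In that case $z+\theta V\subseteq\tau V$. We claim that $p\circ g$ is bounded on $z+\theta V$ for some admissible pair.

Assume not, and start from $(z_0,\theta_0)=(0,\tau)$. If $(z_{k-1},\theta_{k-1})$ is admissible, so is $(z_{k-1},\theta_{k-1}/2)$. Hence there are $z_k\in z_{k-1}+(\theta_{k-1}/2)V$ and $\nu_k\in E$ with $\|\nu_k\|\le1$ and $\langle\nu_k,g(z_k)\rangle>k$. By (6), there is a $\theta_k\in(0,\theta_{k-1}/2]$ such that
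$$\langle\nu_k,g(\cdot)\rangle>k\quad\text{on }z_k+\theta_kV.$$
The pair $(z_k,\theta_k)$ is admissible, and $z_k+\theta_kV\subseteq z_{k-1}+\theta_{k-1}V$. As $V$ is bounded and $\theta_k\to0$, the sequence $(z_k)$ is Cauchy. Its limit $z_\infty\in D$ lies in all these closed sets. Thus $\|g(z_\infty)\|>k$ for all $k$, which is impossible. This proves the claim.

*Step 3: moving the defect.* Take $(z,\theta)$ as in the claim, and put $c=z+\theta a$ and $s=\theta t\le1/2$. Since $c+sx_n=z+\theta v_n$, the vectors
$$w_n=g(c+sx_n)-g(c)$$
satisfy $p(w_n)\le R$ for some $R>0$. They form a scalarly positive sequence, because $c+sx_n\to c$ weakly and lsc convex functions are weakly lsc.

From $c+sx_n=(1-2s)c+s(2c)+sx_n$ we obtain
$$w_n\le_C s\big(g(2c)-2g(c)+g(x_n)\big).\tag{7}$$
By (5) and the choice of $\bar\lambda$, it follows that $\langle\lambda_n,w_n\rangle\le-s\varepsilon/2$ for infinitely many $n$.

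*Step 4: passing from $p$ to the norm.* By the bipolar theorem, $w_n$ lies in the $\sigma(Y,E)$-closure of the ball $\{b:\|b\|\le R\}$. Since $\lambda_n\in E$, it also lies in the $\sigma(Y,E)$-closure of
$$S_n=\{b\in Y:\|b\|\le R,\ \langle\lambda_n,b\rangle<\langle\lambda_n,w_n\rangle+1/n\}.$$
Consequently $w_n$ is in the norm closure of $S_n-C$. Otherwise some $\lambda\in Y^*$ would satisfy $\langle\lambda,w_n\rangle>\sup_{S_n-C}\lambda$. Such a $\lambda$ belongs to $C^*\subseteq E$ and strictly separates $w_n$ from $S_n$, a contradiction.

We can therefore choose $b_n\ge_Cw_n$ with $d(b_n,S_n)<1/n$. The sequence $(b_n)$ is bounded and scalarly positive, and $\langle\lambda_n,b_n\rangle\le\langle\lambda_n,w_n\rangle+2/n$. The vectors $y_n=4b_n/(s\varepsilon)$ have the required properties. □

**Theorem 1.** *Let $X$ be an infinite dimensional Fréchet space, $Y$ a Banach space and $C\subseteq Y$ a closed convex cone. The following are equivalent.*

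(i) *$C$ has the one-sided Schur property.*

(ii) *Every proper $C$-convex star $C$-lsc function $g:X\to Y^\bullet$ satisfies (2) whenever $x_n\to x$ weakly in $\operatorname{dom}(g)$.*

(iii) *Every such function is $C$-lsc.*

(iv) *Every such function that has compact domain and is affine on it is $C$-lsc.*

*The implications* (i)⇒(ii)⇒(iii) *hold for every Fréchet space $X$ and every normed space $Y$.*

**Proof.** Suppose that (2) fails for a weakly convergent sequence. By (1), a subsequence satisfies the hypotheses of Lemma 1. We obtain a bounded scalarly positive sequence with $d(y_n,C)\ge1$ infinitely often. This proves (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is clear.

Assume (iv), and let $(y_n)$ be bounded and scalarly positive. Then the function (4) is $C$-lsc. Applying (2) to $e_n\to0$ gives $d(y_n,C)\to0$. □

For the weak topology of $Y$ no condition on the cone is needed.

**Theorem 2.** *Let $X$ be a Fréchet space, $Y$ a locally convex space and $g:X\to Y^\bullet$ proper and $C$-convex. Then $g$ is star $C$-lsc if and only if it has closed domain and is $C$-lsc for the weak topology of $Y$.*

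**Proof.** For sufficiency, use the neighborhoods $W=\{y:\langle\lambda,y\rangle>-\varepsilon\}$ with $\lambda\in C^*$.

Conversely, let $g$ be star $C$-lsc. The weak topology has a base at $0$ consisting of sets $W=\pi^{-1}(B)$, where $\pi:Y\to\mathbb R^m$ is a continuous linear surjection and $B$ is an open ball centered at $0$. Put $C'=\operatorname{cl}\pi(C)$. The function $\pi\circ g$, with the same domain as $g$, is $C'$-convex and star $C'$-lsc. It is therefore $C'$-lsc by Theorem 1.

Thus, for $x\in\operatorname{dom}(g)$ and all $x'\in\operatorname{dom}(g)$ near $x$,
$$\pi\big(g(x')-g(x)\big)\in B+C'=B+\pi(C).$$
This means that $g(x')\in g(x)+W+C$. □

*Remark 2.* The dual problems and regularity conditions of [3] do not change when $Y$ is given its weak topology. On Fréchet spaces, the extension to star $C$-lsc constraints mentioned in [3, Remark 6] is therefore a special case of the setting of that paper.

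The next statement covers finite dimensional $X$, and explains why the counterexamples have thin domains. Its proof adapts the classical argument that leads from pointwise convergence of convex functions to epi-convergence (cf. [12]).

**Proposition 1.** *Let $X$ be a Fréchet space, $Y$ a normed space, and $g$ proper, $C$-convex and star $C$-lsc. If $\operatorname{dom}(g)$ has an interior point relative to its closed affine hull, then $g$ is $C$-lsc.*

**Proof.** Let $c$ be any such relative interior point. The function $z\mapsto\max_{\lambda\in\Lambda}\langle\lambda,g(z)-g(c)\rangle$ is convex, lsc and finite on $\operatorname{dom}(g)$. By Baire's theorem it is continuous at $c$ relative to $\operatorname{dom}(g)$. For $z\in\operatorname{dom}(g)$ near $c$ we also have $g(c)-g(z)\le_Cg(2c-z)-g(c)$. Hence the functions $(\lambda g)$, $\lambda\in\Lambda$, restricted to $\operatorname{dom}(g)$, are equicontinuous at $c$.

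Suppose that $x_n\to x$ in $\operatorname{dom}(g)$ and $\langle\lambda_n,g(x_n)-g(x)\rangle\le-\varepsilon<0$ with $\lambda_n\in\Lambda$. For $t\in(0,1)$,
$$(\lambda_ng)((1-t)x_n+tc)\le(1-t)\big((\lambda_ng)(x)-\varepsilon\big)+t(\lambda_ng)(c).$$
Use equicontinuity at the relative interior point $(1-t)x+tc$, and pass to a weak* cluster point $\bar\lambda$ of $(\lambda_n)$. This gives
$$(\bar\lambda g)((1-t)x+tc)\le(1-t)\big((\bar\lambda g)(x)-\varepsilon\big)+t(\bar\lambda g)(c).$$
Letting $t\downarrow0$ contradicts the lower semicontinuity of $(\bar\lambda g)$ at $x$. □

For lattice cones, condition (i) of Theorem 1 is a familiar one.

**Proposition 2.** *The positive cone of a Banach lattice $Y$ has the one-sided Schur property if and only if $Y$ has the Schur property.*

**Proof.** Here $d(y,C)=\|y^-\|$. If $(y_n)$ is weakly null, both $(y_n)$ and $(-y_n)$ are bounded and scalarly positive. This gives the "only if" part.

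Conversely, a Banach lattice with the Schur property is a discrete KB-space (see [13]). So every sequence lies in a projection band with a boundedly complete basis of atoms. Suppose that $(y_n)$ is bounded and scalarly positive, with $\|y_n^-\|\ge\varepsilon>0$. A subsequence converges coordinatewise to some $y\in Y$, and $y\ge0$. For a further subsequence, $y_n=y+u_n+r_n$, where $r_n\to0$ and the $u_n$ are successive finitely supported blocks.

Since $(y+u_n)^-\le u_n^-$, the sequence $(u_n^-)$ is not norm null, hence not weakly null. So there are $\lambda\ge0$ and $\delta>0$ with $\langle\lambda,u_n^-\rangle\ge\delta$ infinitely often. Let $\lambda'\ge0$ be the composition of $\lambda$ with the band projection onto the supports of the $u_n^-$, $n\ge N$. For $N$ large, $\langle\lambda',y\rangle<\delta/2$. Then $\liminf\langle\lambda',y_n\rangle\le-\delta/2$, a contradiction. □

Thus the statements of Theorem 1 hold for the positive cone of $\ell_1$. They fail for those of $c_0$, $\ell_2$, $L^1[0,1]$ and $C[0,1]$.

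*Example 1.* For general cones, neither Schur property implies the other.

(a) Let $C$ be the cone of non-negative functions in the Hilbert space $H^1(0,1)$. Bounded sets are relatively compact in $C[0,1]$, and adding a constant shows that $d(y,C)\le\|y^-\|_\infty$. So $C$ has the one-sided Schur property.

(b) In the Schur space $\mathbb R\times\ell_1$, let $C=\{(t,u):\|u\|_\infty\le t,\ \|u\|_1\le2t\}$. Put $y_n=(1/2,u_n)$, where $u_n$ is the $n$-th unit vector. As $y_n+y_m\in C$ for $n\ne m$, each $\lambda\in C^*$ is negative on at most one $y_n$. Yet $\inf_nd(y_n,C)>0$.

Completeness cannot be dropped from Theorem 2, even for the second-order cone in $\mathbb R^3$. Let $c_{00}$ be the space of finitely supported sequences with the supremum norm.

**Theorem 3.** *For a closed convex cone $C\subseteq Y=\mathbb R^m$, the following are equivalent.*

(i) *$C$ is polyhedral.*

(ii) *On every locally convex space, every star $C$-lsc function is $C$-lsc.*

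(iii) *On $c_{00}$, every proper $C$-convex star $C$-lsc function is $C$-lsc.*

**Proof.** If $C=\{y:\langle a_i,y\rangle\ge0,\ i\le k\}$, Hoffman's estimate [8] gives $d(y,C)\le\kappa\max_i\langle a_i,y\rangle^-$ for some $\kappa$. This proves (i)⇒(ii), and (ii)⇒(iii) is clear.

Let $C$ be non-polyhedral and $L=C-C$. The dual cone of $C$ in $L^*$ has a compact base $S$ which is not a polytope. By Straszewicz's theorem [11, Theorem 18.6], $S$ has infinitely many exposed points. Choose a sequence of them with pairwise disjoint neighborhoods. The $n$-th neighborhood contains a non-empty slice $\{\lambda\in S:\langle\lambda,y_n\rangle<0\}$ with $y_n\in L$. Then $y_n\notin C$, and we rescale so that $d(y_n,C)=1$. Each $\lambda\in C^*$ is negative on at most one $y_n$, so $(y_n)$ is scalarly positive.

For finitely supported $\mu\in\Delta$ put $g((\mu_n/n)_n)=\sum\mu_ny_n$, and let $g=\infty$ elsewhere in $c_{00}$. The domain is closed and convex, $g$ is affine on it, and (3) shows that $g$ is star $C$-lsc. But (2) fails at $0$. □

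*Remark 3.* The sequence just constructed also shows that Theorem 2 needs convexity. On $\mathbb R$, take $g(1/n)=y_n$, $g(0)=0$ and $g=\infty$ elsewhere.

*Remark 4.* The multiplier $\lambda=0$, which makes the domain closed, matters in Theorem 1. In $\ell_1$ with its positive cone, let $y_n=n(2^{-j})_j-u_n$. Use formula (4) only where $\sum n\mu_n<\infty$, and put $g=\infty$ elsewhere. By (3), $(\lambda g)$ is lsc for every non-zero $\lambda\in C^*$. However, $d(g(e_n),C)=1-n2^{-n}\ge1/2$.

## 4 Lagrange duality

In this section $X$ is a Fréchet space and $Y$ is normed. Consider the feasible problem
$$(P)\qquad\inf_{x\in U,\ g(x)\in-C}f(x),$$
where $U$ is convex, $f$ is proper, convex and lsc, and $g$ is proper, $C$-convex and star $C$-lsc. Its Lagrange dual is
$$(D^L)\qquad\sup_{\lambda\in C^*}\varphi(\lambda),\qquad\varphi(\lambda)=\inf_{x\in U}[f(x)+(\lambda g)(x)].$$
Although the star hypothesis concerns one multiplier at a time, it forces sequential lower semicontinuity of the Lagrangian in both variables together, for every cone.

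**Theorem 4.** *If $x_n\to x$ weakly in $X$ and $\lambda_n\to\lambda$ in norm within $C^*$, then*
$$\liminf_n(\lambda_ng)(x_n)\ge(\lambda g)(x).$$

**Proof.** Suppose not. Along a subsequence, $x_n$ lies in the weakly closed set $\operatorname{dom}(g)$, hence so does $x$. After scaling and passing to a subsequence, $\lambda_n\in\Lambda$ and $\langle\lambda_n,g(x_n)-g(x)\rangle\le-\varepsilon<0$.

Take $(y_n)$ from Lemma 1. It is bounded, so $\langle\lambda_n-\lambda,y_n\rangle\to0$. Thus $\liminf\langle\lambda,y_n\rangle\le-1$, contradicting scalar positivity. □

Upper-semicontinuous concave functions can be discontinuous at the boundary of a non-polyhedral cone. For weakly compact $U$ this cannot happen to $\varphi$, even if $g$ is unbounded on $U\cap\operatorname{dom}(g)$.

We use that the weak topology of a metrizable locally convex space is angelic [5]. In particular, a weakly compact set is weakly sequentially compact, and each point in the weak closure of one of its subsets is the weak limit of a sequence from that subset.

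**Theorem 5.** (a) *If $U$ is weakly compact, then $\varphi$ is finite and norm continuous on $C^*$.*

(b) *Let $X$ be infinite dimensional and $Y$ a Banach space. Then $C$ has the one-sided Schur property if and only if, for every problem $(P)$ with weakly compact $U$, the function $\varphi$ is weak\* continuous on bounded subsets of $C^*$.*

**Proof.** For weakly compact $U$, the infimum defining $\varphi$ is finite and attained. As an infimum of weak* continuous affine functions, $\varphi$ is weak* upper-semicontinuous.

(a) Let $\lambda_n\to\lambda$ in norm, with corresponding minimizers $x_n$. Every subsequence has a further subsequence along which $x_n\to x\in U$ weakly. Along it, Theorem 4 gives
$$\liminf\varphi(\lambda_n)\ge f(x)+(\lambda g)(x)\ge\varphi(\lambda).$$

(b) Assume that $C$ has the property. Let $\lambda_\alpha\to\lambda$ be a bounded weak* convergent net in $C^*$, with minimizers $x_\alpha$. Passing to subnets, we may assume that $x_\alpha\to x\in U\cap\operatorname{dom}(g)$ weakly. By Theorem 1(ii) and angelicity, for no $\varepsilon>0$ does $x$ lie in the weak closure of
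$$\{z\in U\cap\operatorname{dom}(g):d(g(z)-g(x),C)\ge\varepsilon\}.$$
Hence $d(g(x_\alpha)-g(x),C)\to0$. By (1),
$$\varphi(\lambda_\alpha)\ge f(x_\alpha)+\langle\lambda_\alpha,g(x)\rangle-\|\lambda_\alpha\|\,d(g(x_\alpha)-g(x),C),$$
so $\liminf\varphi(\lambda_\alpha)\ge\varphi(\lambda)$.

If $C$ lacks the property, there are a bounded scalarly positive $(y_n)$ and $\lambda_n\in\Lambda$ with $\langle\lambda_n,y_n\rangle\le-1$. Let $\bar\lambda$ be a weak* cluster point of $(\lambda_n)$. After deleting finitely many terms, $\langle\bar\lambda,y_n\rangle\ge-1/2$ for all $n$. Take $g$ from (4), $f=0$ and $U=T(\Delta)$. Then $\varphi(\lambda_n)\le-1$ for all $n$, while $\varphi(\bar\lambda)\ge-1/2$. □

## 5 Conclusions

For proper cone-convex functions with closed domain in a Fréchet space, the two semicontinuity hypotheses used in Lagrange duality coincide when the image space carries its weak topology. For an infinite dimensional domain space and the norm topology of a Banach image space, they coincide exactly for cones with the one-sided Schur property. The same property governs the weak* continuity of the dual function on bounded sets of multipliers when the ground set is weakly compact. On incomplete normed spaces, the hypotheses can differ for every non-polyhedral finite dimensional cone.

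## 6 Appendix: epi-closed functions

The same method gives a closed graph theorem without interiority assumptions. Let $Y$ be a Banach space. Recall that $C$ is *normal* if and only if $\|y\|\le\kappa\max_{\lambda\in\Lambda}|\langle\lambda,y\rangle|$ for some $\kappa$ and all $y$. We say that $y\in Y$ *majorizes* $\xi\in Y^{**}$ if $\langle\lambda,y\rangle\ge\xi(\lambda)$ for all $\lambda\in C^*$. Consider the condition

$(M)$ every $\xi\in Y^{**}$ whose majorants in $Y$ all belong to $C$ is non-negative on $C^*$.

It holds whenever $Y$ is reflexive, since $\xi$ then majorizes itself.

**Theorem 6.** *Let $X$ be a Fréchet space and $C$ a normal closed convex cone in a Banach space $Y$. If $(M)$ holds, then every proper $C$-convex $C$-epi-closed function $g:X\to Y^\bullet$ with closed domain is star $C$-lsc. The converse holds when $Y$ is separable and $X$ is infinite dimensional.*

**Proof.** Assume $(M)$. We first show that if $(z_n,b_n)\in\operatorname{epi}(g)$, $z_n\to z$ weakly and $(b_n)$ is bounded, then
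$$(\lambda g)(z)\le\liminf_n\langle\lambda,b_n\rangle\quad\forall\lambda\in C^*.\tag{8}$$
Note that $z\in\operatorname{dom}(g)$. Let $\xi\in Y^{**}$ be any weak* cluster point of $(b_n)$, and let $y$ majorize $\xi$. If $(z,y)\notin\operatorname{epi}(g)$, separation gives $x^*\in X^*$ and $\nu\in C^*$ with
$$\langle x^*,z\rangle+\langle\nu,y\rangle<\inf_n\big[\langle x^*,z_n\rangle+\langle\nu,b_n\rangle\big]\le\langle x^*,z\rangle+\xi(\nu),$$
which is impossible. So all majorants of $\xi-g(z)$ lie in $C$, and $(M)$ yields (8).

By (1), the function $\psi=\sup_{\lambda\in\Lambda}(\lambda g)$ satisfies $\psi(z)=\inf\{\|b\|:(z,b)\in\operatorname{epi}(g)\}$. It is therefore lsc by (8).

Suppose that $(\lambda g)$ is not lsc for some $\lambda\in\Lambda$. After translations, $g(0)=0$, $x_n\to0$ and $(\lambda g)(x_n)\le-\varepsilon<0$. Construct $t$, $a$, $V$ and $M$ as in Step 1 of Lemma 1.

The function $g$ is bounded on $V$. Otherwise normality gives $\nu_k\in\Lambda$ and $q_k\in V$ with $(\nu_kg)(q_k)\le-4^k$. The point $q=\sum2^{-k}q_k$ belongs to $2^{-k}q_k+(1-2^{-k})V$ for each $k$. Hence $-\|g(q)\|\le(\nu_kg)(q)\le-2^k+M$ for all $k$, which is absurd.

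By (8), the restriction of $(\lambda g)$ to $V$ is now lsc. So we can choose $\tau\in(0,1/2]$ such that (5) holds with $\bar\lambda=\lambda$. Put $c=\tau a$ and $s=\tau t$. Then $c+sx_n\in V$, and (7) gives $(\lambda g)(c+sx_n)\le(\lambda g)(c)-s\varepsilon/2$. This contradicts lower semicontinuity on $V$.

For the converse, let $\xi$ violate $(M)$, with $\xi(\lambda_0)<0$ for some $\lambda_0\in C^*$. The open sets $\{y:\langle\lambda,y\rangle<\xi(\lambda)\}$, $\lambda\in C^*$, cover $Y\setminus C$. By separability, those given by some sequence $\lambda_1,\lambda_2,\dots$ already cover it. Goldstine's theorem provides a bounded sequence $(y_n)$ with $\langle\lambda_i,y_n\rangle\to\xi(\lambda_i)$ for all $i\ge0$. For the function (4), $(\lambda_0g)$ is not lsc at $0$.

It remains to show that this function is $C$-epi-closed. Let $\mu^k\to\mu$ in $\Delta$ and $g(T\mu^k)\le_Cb_k\to b$. We may assume that $\sum_n\mu_n^k\to\sum_n\mu_n+r$ with $r\ge0$. If $r=0$, then $\mu^k\to\mu$ in $\ell_1$, so $g(T\mu)\le_Cb$. If $r>0$, then
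$$\langle\lambda_i,g(T\mu^k)\rangle\to\langle\lambda_i,g(T\mu)\rangle+r\,\xi(\lambda_i)\quad\forall i.$$
Thus $(b-g(T\mu))/r$ lies in none of the countably many covering sets, and hence belongs to $C$. □

*Remark 5.* In finite dimensions every closed convex cone becomes normal after factoring out $C\cap(-C)$. By Theorems 2 and 6, a proper $C$-convex function from a Fréchet space to $\mathbb R^m$ with closed domain is therefore $C$-lsc as soon as its epigraph is closed.

*Remark 6.* Normality cannot be omitted from Theorem 6. With $Y$ and $C$ as in Example 1(a), define $g$ on $[0,1]$ by $g(0)=0$ and $g(t)(s)=-t/(t+s)$ for $t>0$. For each $s>0$ the function $t\mapsto g(t)(s)$ is convex and continuous, so $g$ is $C$-convex and $C$-epi-closed. But $t\mapsto g(t)(0)$ is not lsc at $0$.
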